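# Monotone k-Submodular Maximization Under Individual Knapsack Constraints: Query–Memory Trade-offs for Streaming Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Pham and Ha (2025) proposed a two-pass streaming algorithm for $k$-submodular maximization under individual knapsack constraints (kSMIK) with a ratio of order $1/k$. They asked about better ratios and linear query complexity. We determine how far the two goals can be met together for monotone objectives. Consider randomized algorithms that make $p\ge2$ passes over $n$ elements, store at most $M$ of them, and query an exact oracle on stored elements. Assume that costs are at least 1 and that $n$ and $M$ exceed fixed polynomials in the total budget. For $1/k\le\rho\le1/26$, the expected number of queries necessary and sufficient for expected ratio $\rho$ is
$$\rho^3nk+\min\Big\{\rho^2nk,\ \frac{\rho^3n^2}{pM}\Big\},$$
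up to a factor $O(\log\log(1/\rho))$. Under the same assumptions, the best ratio with $O(n)$ queries is $\Theta(1/k)$ for deterministic algorithms, $\Theta(k^{-1/2})$ for randomized algorithms with $pM\le n/k^{3/2}$, and $\Theta(k^{-1/3})$ for randomized algorithms with unlimited memory.

*Keywords:* $k$-submodular maximization; individual knapsack constraints; streaming algorithms; query complexity; lower bounds.

## 1. Introduction

Influence maximization with $k$ topics and the placement of $k$ kinds of sensors both assign types to elements under diminishing returns (Ohsaka and Yoshida, 2015). Evaluating one assignment may require a long simulation, so the number of evaluations is a basic measure of cost.

Formally, let $V$ have $n$ elements. A *$k$-set* is a set of pairs $(e,i)\in V\times[k]$ in which no element occurs twice. A function $f$ on $k$-sets is *$k$-submodular* if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\cap\mathbf y)+f(\mathbf x\sqcup\mathbf y),$$
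where $\mathbf x\sqcup\mathbf y$ is the union with all elements of conflicting types removed. In kSMIK, element $e$ has a cost $c(e)$ and type $i$ has a budget $B_i$. We maximize $f$ over the $k$-sets whose elements of type $i$ cost at most $B_i$ in total, for every $i$. Write $B=\sum_iB_i$.

Tran *et al.* (2025) give a deterministic two-pass algorithm with $O(nk\log(B)/\epsilon)$ queries and a stated ratio of $\frac{1-\epsilon}{2(k+1)}$ for monotone $f$. How far this can be improved is not obvious. A single query may contain many pairs, so an algorithm need not examine the $nk$ pairs separately. We show that the possible saving depends on how many elements it can store.

### 1.1. *Our contribution*

All results use the model of Section 3, in which queries involve only stored elements and return exact real values.

- **Streaming lower bound.** If $n\ge k$ and $32pM\le\rho n$, ratio $\rho$ requires $\Omega(\min\{\rho^2nk,\rho^3n^2/(pM)\})$ queries, even with unit costs and budgets (Theorem 1). Theorems 2 and 3 give the bounds that remain with unlimited memory.
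- **Nearly matching algorithms.** For monotone $f$, $p\ge2$, $1/k\le\rho\le1/26$, and $n,M$ at least polynomial in $B$, we match the lower bounds within $O(\log\log(1/\rho))$. The loss is constant when $pM\le\rho n/k$ (Theorem 6).

For such $f,p,n,M$, the three main regimes are as follows.

| Algorithms | Best ratio with $O(n)$ queries |
|---|---|
| Deterministic | $\Theta(k^{-1})$ |
| Randomized, $pM\le n/k^{3/2}$ | $\Theta(k^{-1/2})$ |
| Randomized, $M=n$ | $\Theta(k^{-1/3})$ |

Thus a ratio of order $1/k$ needs only $O(n)$ queries, and at that cost no deterministic algorithm does better. Randomization helps, but for fixed $k$ its full benefit requires $pM$ to be linear in $n$.

### 1.2. *Organization*

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower bounds. Section 5 gives the algorithms and the resulting trade-off, and Section 6 concludes.

## 2. Related Work

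**$k$-submodular maximization.** Under individual size constraints, greedy has ratio $1/3$ for monotone objectives (Ohsaka and Yoshida, 2015). Ene and Nguyen (2022) obtain $1/4$ in one pass with $O(nk)$ queries. Spaeh *et al.* (2023) improve this for larger budgets and treat individual knapsacks with small items. Beating $k/(2k-1)$ takes exponentially many queries (Chen, 2026, sharpening Iwata *et al.*, 2016). These results do not address what fewer than $nk$ queries can achieve.

**Query complexity.** For $k=1$ and cardinality bound $b$, Kuhnle (2021) and Li *et al.* (2022) show that a constant ratio needs $\Omega(n/b)$ queries. Theorem 1 builds on their idea of hiding a valuable element in a capped function. Peng and Rubinstein (2025) prove a bound of $\tilde\Omega(n)$ for $b=o(n)$, even for additive objectives. Theorem 2 is a bound of that kind with no logarithmic loss. Its proof adapts the Hellinger-distance argument of Bar-Yossef *et al.* (2004) and Maurey's (1991) use of the Prékopa–Leindler inequality.

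**Streaming algorithms.** Memory lower bounds such as that of Feldman *et al.* (2020) limit the attainable ratio. Ours concerns ratios that are attainable with little memory, and shows that they then cost more queries. We know of no earlier bound of this form for these problems.

Our threshold rule follows Kuhnle (2021), Li *et al.* (2022) and Ene and Nguyen (2022). Querying elements in blocks is due to Kuhnle (2021), and subsampling a stream appears in Feldman *et al.* (2018). Our fluctuation test is inspired by CountSketch (Charikar *et al.*, 2002).

## 3. Preliminaries

**Notations.** We assume $k\ge2$ and that all costs and budgets are at least 1. Hence $k\le B$, and a feasible $k$-set has at most $B$ pairs. The optimal value is $\mathsf{opt}$. For $k$-sets on disjoint elements, put $f(\mathbf y\mid\mathbf x)=f(\mathbf x\cup\mathbf y)-f(\mathbf x)$. A single pair is often denoted by $j$. All implicit constants are absolute, and $C$ is a sufficiently large absolute constant.

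**The objective function.** Throughout, $f$ is monotone and $f(\emptyset)=0$. A monotone function is $k$-submodular exactly when $f(j\mid\mathbf x)\ge f(j\mid\mathbf y)$ whenever $\mathbf x\subseteq\mathbf y$ and the element of $j$ is not used by $\mathbf y$ (Ward and Živný, 2016). In particular, every monotone submodular function on $V\times[k]$ restricts to a monotone $k$-submodular function.

**Streaming algorithm.** The algorithm knows $n$, $k$ and the budgets. It reads the elements and their costs $p$ times in a fixed adversarial order, and holds at most $M$ elements at a time. Its queries, and its output at the end of the last pass, may use only held elements. Queries may be infeasible and are answered by exact real numbers. Other storage and computation are free, so $M=n$ gives the offline model.

The algorithm has *ratio $\rho$ with $Q$ queries* if, on every instance, it returns a feasible $\mathbf s$ with $\mathbb Ef(\mathbf s)\ge\rho\,\mathsf{opt}$ and makes at most $Q$ queries in expectation.

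## 4. Lower Bounds

In this section $n\ge k$, and all costs and budgets equal 1. A feasible solution therefore uses each type at most once. Scaling costs and budgets gives any total budget $B\ge k$.

### 4.1. *Streaming algorithms*

We cut the stream into blocks and cap the value of each block. A large query is then informative only if it is spread over many blocks, which requires memory.

**Theorem 1.** *Let $1\le r\le k$ be an integer with $32prM\le\rho n$. Every $p$-pass algorithm with memory $M$ and ratio $\rho$ needs $Q\ge\rho^2nr/256$ queries.*

**Proof.** Put $s=\lfloor n/k\rfloor$, $g=\lceil k/r\rceil$ and $t=4/\rho$. Split the first $ks$ elements into $k$ consecutive *cells* of size $s$. Group the cells into $r$ consecutive *blocks* of at most $g$ cells, and add the leftover elements to the last block. In each cell $u$, choose a hidden pair $h_u$ independently and uniformly among its $sk$ pairs. Let $H=\{h_1,\dots,h_k\}$ and
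$$f(\mathbf x)=\sum_{\beta=1}^r\min\big\{tg,\ |\mathbf x_\beta|+t\,|\mathbf x_\beta\cap H|\big\},$$
where $\mathbf x_\beta$ is the part of $\mathbf x$ in block $\beta$. This function is monotone and $k$-submodular. Keeping one hidden pair of each type that occurs in $H$ gives
$$\mathbb E\,\mathsf{opt}\ge tk\big(1-(1-1/k)^k\big)\ge tk/2.$$

A query $\mathbf x$ *probes* the pairs of $\mathbf x_\beta$ if $|\mathbf x_\beta|<tg$. The output probes all its pairs. Let $P$ be the number of distinct probed pairs, and let $P_u$ count those in cell $u$.

Fix a cell $u$, the algorithm's coins and the other hidden pairs. Run the algorithm with $h_u$ deleted from $H$. List the $d$ pairs of cell $u$ that this run probes, in order of first probing. The real run agrees with this run until it probes $h_u$, since an unprobed occurrence of $h_u$ lies in a capped term.

Hence $h_u$ is probed exactly when it is on the list. If it is the $y$th entry then $P_u\ge y$, and if it is absent then $P_u=d$. Averaging over $h_u$ gives $\mathbb EP_u\ge d/2$, so
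$$\Pr[h_u\text{ is probed}]=\frac d{sk}\le\frac{4\,\mathbb EP_u}{n}.$$
The output has value at most $k$ plus $t$ times the number of probed hidden pairs. Therefore $\rho tk/2\le k+4t\,\mathbb EP/n$, which gives
$$\mathbb EP\ge\rho nk/16.\tag{1}$$

A query probes fewer than $tg$ pairs in the block of the most recently read element. Every other probed pair belongs to an element held at a change of block or at the end. There are at most $prM$ such elements. Thus
$$\mathbb EP\le tgQ+kprM\le tgQ+\rho nk/32.$$
Combining this with (1) and $g\le2k/r$ proves the theorem. □

### 4.2. *Randomized algorithms with unlimited memory*

Here we use additive objectives, for which queries are linear measurements. We first bound what such measurements reveal, using two known facts.

- (Prékopa–Leindler.) If nonnegative integrable functions on a Euclidean space satisfy $F_3(\frac{z+z'}2)\ge\sqrt{F_1(z)F_2(z')}$ for all $z,z'$, then $\int F_3\ge\sqrt{\int F_1\int F_2}$.
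- (Bobkov and Madiman, 2011.) If a real random variable $Y$ has a log-concave density $v$, then $\mathbb E\ln(\sup v/v(Y))\le1$.

**Lemma 1.** *Let $Z$ have density $e^{-U}$ on a bounded open convex set, where $U$ is $\kappa$-strongly convex. Let $\Phi$ be an $L$-Lipschitz map into a Euclidean space. Suppose a deterministic procedure adaptively observes linearly independent linear functions of $Z$, and stops after $q$ observations with transcript $\Pi$. Then*
$$\mathbb E\big\|\mathbb E[\Phi(Z)\mid\Pi]-\mathbb E\Phi(Z)\big\|^2\le4L^2\,\mathbb E[q]/\kappa.$$

**Proof.** Consider one observation $Y$, which we may take to be a coordinate in an orthonormal system. Let $v$ be its density and $m(y)=\mathbb E[\Phi(Z)\mid Y=y]$. Fix $y,y'$ of positive density and put $\Delta=\|m(y)-m(y')\|$. Choose a unit vector $\omega$ with $\langle\omega,m(y)-m(y')\rangle=\Delta$, and let $\varphi=\langle\omega,\Phi\rangle$.

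Let $s\ge0$, and let $z,z'$ lie on the slices at $y,y'$, at distance $d$. Then
$$\sqrt{e^{-U(z)+s\varphi(z)}e^{-U(z')-s\varphi(z')}}\le e^{-U(\frac{z+z'}2)-\kappa d^2/8+sLd/2}\le e^{-U(\frac{z+z'}2)+s^2L^2/(2\kappa)}.$$
Applying Prékopa–Leindler on the slices, and then Jensen's inequality, gives
$$\sqrt{v(y)v(y')}\,e^{s\Delta/2}\le v\big(\tfrac{y+y'}2\big)e^{s^2L^2/(2\kappa)}.$$
The case $s=0$ shows that $v$ is log-concave. The case $s=\kappa\Delta/(2L^2)$ gives
$$\Delta^2\le\frac{8L^2}\kappa\ln\frac{\sup v}{\sqrt{v(y)v(y')}}.$$
Drawing $y,y'$ independently from $v$, we obtain $\mathbb E\|m(Y)-\mathbb Em(Y)\|^2=\frac12\mathbb E\Delta^2\le4L^2/\kappa$.

Given the earlier observations, $Z$ has density proportional to $e^{-U}$ on an affine subspace, where $U$ is still $\kappa$-strongly convex. So the bound holds at every step. The conditional means form a martingale, and the expected squared norms of its increments add. □

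**Theorem 2.** *If $n\ge32/\rho$, every algorithm with ratio $\rho$ needs $\Omega(\rho^3nk)$ queries.*

**Proof.** *The instance.* Let $t=\lceil192/\rho\rceil$. Put each pair into a hidden set $H$ independently with probability $\gamma=1/(4n)$. For $j\in H$, set $(x_j,y_j)=(t,0)$. For $j\notin H$, let $x_j,y_j$ be independent Bernoulli variables of mean $1/3$. Obtain vectors $X,Y$ by adding independent noise of density $(1-|u|)_+$ to every $x_j$ and $y_j$. Define
$$f(\mathbf x)=\sum_{j\in\mathbf x}w_j,\qquad w_j=X_j-Y_j+3.$$
Weights lie in $(0,6)$ outside $H$ and in $(t,t+6)$ on $H$. In expectation, at least $nk\gamma(1-(n+k)\gamma)\ge k/8$ hidden pairs share neither their element nor their type with another hidden pair. The output $\mathbf s$ must therefore satisfy
$$\rho tk/8\le6k+t\,\mathbb E|\mathbf s\cap H|.\tag{2}$$

Fix the coins. Omit queries whose incidence vectors depend linearly on earlier ones, since their answers are known. Let the algorithm stop whenever its behaviour is undefined, so that it runs on all real weight vectors. Let $A$ be the matrix of its queries. The extended transcript $\Pi=(A,AX,AY)$ determines $\mathbf s$.

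*The total information.* Fix $H$, and let $Q_H$ be the conditional expected number of queries. For $j\notin H$, both $X_j$ and $Y_j$ have density $\frac23(1+u)$ on $(-1,0]$ and $\frac13(2-u)$ on $[0,2)$. The negative logarithms of this density and of the noise density are $\frac14$-strongly convex.

Moreover, $\Pr[x_j=1\mid X_j=u]$ equals $u/(2-u)$ on $[0,1]$, equals 0 to the left and equals 1 to the right. It is therefore 2-Lipschitz, and the same holds for $y_j$. Put
$$a_j=3\Pr[x_j=1\mid\Pi]-1,\quad b_j=3\Pr[y_j=1\mid\Pi]-1,\quad\delta_j^2=\mathbb E[a_j^2+b_j^2].$$
Apply Lemma 1 to $Z=(X,Y)$, where $\Phi$ lists $3\Pr[x_j=1\mid X_j]$ and $3\Pr[y_j=1\mid Y_j]$ for $j\notin H$. Here $L=6$, $\kappa=1/4$, and each query makes two observations. Hence
$$\sum_{j\notin H}\delta_j^2\le1152\,Q_H.\tag{3}$$

*Adding one hidden pair.* Fix $j\notin H$. We take densities of $\Pi$ with respect to counting measure on $A$ and Lebesgue measure on the other coordinates. Let $\psi$ be the square root of the density of $\Pi$. Let $\psi_{xy}$ be the same function when $(x_j,y_j)$ is forced to equal $(x,y)$. These are unit vectors in $L^2$. Since $X$ and $Y$ are independent,
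$$\psi_{xy}(A,u,v)=\chi(A,u-v)\,\alpha_x(A,u)\,\beta_y(A,v).\tag{4}$$
Here $\chi$ indicates that the answers lead the algorithm to ask exactly $A$, and $\alpha_x^2,\beta_y^2$ are the densities of $AX,AY$ for that fixed matrix.

By (4) and Bayes' rule,
$$\psi_{11}^2=\psi^2(1+a_j)(1+b_j),\qquad\psi_{00}^2=\psi^2(1-a_j/2)(1-b_j/2).$$
For $\xi,\zeta\in[0,3]$ we have $|\sqrt{\xi\zeta}-1|\le|\xi-1|+\sqrt3\,|\zeta-1|$. By Cauchy–Schwarz, both $\psi_{00}$ and $\psi_{11}$ are within $2\delta_j$ of $\psi$.

Adding 1 to both $X_j$ and $Y_j$ leaves $w$ and $A$ unchanged and translates $(AX,AY)$. So $\|\psi_{xx}-\psi_{x+1,x+1}\|$ does not depend on $x$, and $\|\psi_{00}-\psi_{tt}\|\le4t\delta_j$.

By (4), $\psi_{00}\psi_{t0}+\psi_{0t}\psi_{tt}\ge2\psi_{00}\psi_{tt}$ pointwise. Integrating and using $\langle\psi_{0t},\psi_{tt}\rangle\le1$ gives $\|\psi_{00}-\psi_{t0}\|^2\le2\|\psi_{00}-\psi_{tt}\|^2$. Altogether $\|\psi-\psi_{t0}\|\le8t\delta_j$. The triangle inequality on the event $j\in\mathbf s$ now yields
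$$\Pr[j\in\mathbf s\mid H\cup\{j\}]\le2\Pr[j\in\mathbf s\mid H]+128t^2\delta_j^2,\tag{5}$$
where the condition specifies the hidden set.

*Conclusion.* Average over $H$ and the coins. By (3), (5) and $|\mathbf s|\le k$,
$$\mathbb E|\mathbf s\cap H|=\frac\gamma{1-\gamma}\,\mathbb E\sum_{j\notin H}\Pr[j\in\mathbf s\mid H\cup\{j\}]\le\frac kn+O\Big(\frac{t^2Q}n\Big).$$
Substitute this into (2). Both $6k$ and $tk/n$ are at most $\rho tk/32$, so $Q=\Omega(\rho nk/t^2)$. □

### 4.3. *Deterministic algorithms*

**Theorem 3.** *Every deterministic algorithm with ratio $\rho$ needs $Q\ge\rho nk/2-2k-1$ queries.*

**Proof.** Form $k$ cells of $s=\lfloor n/k\rfloor$ elements. Run the algorithm on the additive objective that gives weight 1 to their $N=k^2s\ge nk/2$ pairs and weight 0 to all others.

Consider the nonnegative weight vectors on these $N$ pairs that preserve the total weight of every query, of the output, of every cell and of every type. They form a nonempty polytope. A vertex $w$ of it has at most $Q+2k+1$ nonzero entries. On $w$ the algorithm returns the same output, whose value is at most $k$.

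The vector $w/(ks)$ is a fractional perfect matching between cells and types, and hence an average of feasible $k$-sets. By Cauchy–Schwarz,
$$\mathsf{opt}\ge\frac{\|w\|^2}{ks}\ge\frac{N^2}{ks(Q+2k+1)}=\frac{kN}{Q+2k+1}.$$
The claim follows from $k\ge\rho\,\mathsf{opt}$. □

## 5. Proposed Algorithms

We return to general costs and budgets. Both algorithms take an integer $1\le t\le k$ and have ratio $\Omega(1/t)$.

### 5.1. *A common threshold rule*

The first pass cuts the stream into runs of $h\le t^3$ elements. For each run and type $i$, it queries the set of all pairs $(e,i)$ in the run with $c(e)\le B_i$. This takes $k\lceil n/h\rceil$ queries. The largest answer $\Gamma$ satisfies $\Gamma/h\le\mathsf{opt}\le B\Gamma$. If $\Gamma=0$, we return $\emptyset$. Otherwise we set $\eta=\Gamma/(100kht)$, so that
$$k\eta\le\mathsf{opt}/(100t),\qquad\mathsf{opt}/\eta\le B^{O(1)}.\tag{6}$$

We then grow a $k$-set $\mathbf a$ of *accepted* pairs, which may be infeasible. We use the following notation.

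- The *gain* of a pair is its marginal value when it is accepted.
- $W_i$ is $\eta$ plus the total gain of type $i$, and $W=\sum_iW_i=f(\mathbf a)+k\eta$.
- The *threshold* of $(e,i)$ is $\theta(e,i)=c(e)W_i/B_i$. We extend $\theta$ additively, so $\theta(\mathbf o)\le W$ for feasible $\mathbf o$. Thresholds never decrease.
- A pair $j=(e,i)$ is *available* if $c(e)\le B_i$ and $\mathbf a$ does not use $e$. It is *heavy* if also $f(j\mid\mathbf a)\ge\theta(j)$.
- $\mathbf o^-$ is the set of available pairs of $\mathbf o$.

To *offer* an element is to evaluate its available pairs and accept the heavy one of largest marginal value, if there is one. Pairs are accepted only in this way.

**Lemma 2.** *At all times:*

1. *The gains determine a feasible $\mathbf s\subseteq\mathbf a$ with $f(\mathbf s)\ge f(\mathbf a)/4$.*
2. *$|\mathbf a|\le K$, for a fixed $K=O(B\log B)$.*
3. *Every feasible $\mathbf o$ satisfies $f(\mathbf o)\le f(\mathbf o^-\mid\mathbf a)+3W$.*

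**Proof.** For the first claim, keep all pairs of type $i$ if they fit. Otherwise take their shortest suffix, in order of acceptance, whose cost exceeds $B_i$. Each acceptance multiplies $W_i$ by at least $1+c(e)/B_i$. So $W_i$ at least doubles during the suffix, which thus carries at least half the gain of type $i$. The first pair of the suffix fits, and so does the rest of it. Keep whichever has more gain. By diminishing returns, $f(\mathbf s)$ is at least the total gain kept.

For the second claim, suppose $m$ pairs of type $i$ were accepted. Then $\eta2^{m/B_i}\le\eta(1+1/B_i)^m\le W_i\le\eta+4\,\mathsf{opt}$. Now use (6).

For the third, start from $\mathbf o$ and insert the accepted pairs in order, each time first removing the pair $j\in\mathbf o$ on the same element, if any. The removal loses at most the marginal value that $j$ had at that offer. This is at most the accepted gain if $j$ was heavy, and at most $\theta(j)$ otherwise. The total loss is at most $f(\mathbf a)+\theta(\mathbf o)\le2W$. We end at $\mathbf a\cup\mathbf o^-$, whose value is at most $W+f(\mathbf o^-\mid\mathbf a)$. □

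### 5.2. *Buffer: An algorithm for small memory*

> **Algorithm 1.** Buffer$(t,\pi)$, where $\pi\in\{1,1/t\}$.
> 1. Run the first pass with $h=t^2$.
> 2. In the second pass, append each pair $(e,i)$ with $c(e)\le B_i$ to buffer $(i,\lfloor\log_2c(e)\rfloor)$.
> 3. When a buffer reaches $t$ pairs, or the stream ends, inspect it with probability $\pi$. Then empty it.
> 4. To inspect buffer $(i,\ell)$, let $\mathbf x$ be its available pairs. If $f(\mathbf x\mid\mathbf a)\ge t2^{\ell+1}W_i/B_i$, offer every element of $\mathbf x$.
> 5. Return $\mathbf s$ from Lemma 2.

**Theorem 4.** *Buffer has ratio $1/(26t)$, stores $O((B+kt)\log B)$ elements and makes $O(\pi nk/t+tkB\log B)$ queries. It is deterministic when $\pi=1$.*

**Proof.** There are $O(k\log B)$ buffers, which are emptied $O(nk/t+k\log B)$ times. If the inequality in Step 4 holds, then $\mathbf x$ contains a heavy pair, so the at most $tk$ queries that follow cause an acceptance. Lemma 2 now gives the resource bounds.

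Let $\mathbf o$ be optimal, and let $\mathbf o'$ consist of its pairs in inspected buffers. Each pair is retained with probability $\pi$, so diminishing returns gives $\mathbb Ef(\mathbf o')\ge\pi\,\mathsf{opt}$.

For $j\in\mathbf o$, let $\theta_0(j)$ be its threshold just before its buffer's coin is tossed. Suppose $j\in\mathbf o'$ is available at the end. If the inequality in Step 4 held for its buffer, its element was offered and rejected, so $f(j\mid\mathbf a)\le\theta(j)$. Otherwise $f(j\mid\mathbf a)\le2t\theta_0(j)$. The coin is independent of $\theta_0(j)$, so Lemma 2 applied to $\mathbf o'$ gives
$$\pi\,\mathsf{opt}\le(4+2t\pi)\,\mathbb EW.$$
Hence $\mathbb EW\ge\mathsf{opt}/(6t)$. By (6), $\mathbb Ef(\mathbf s)\ge(\mathbb EW-k\eta)/4\ge\mathsf{opt}/(26t)$. □

### 5.3. *Window: The main algorithm*

A random subset of $t^2$ pairs, each of marginal value at most $\theta$, fluctuates in value by only $O(t\theta)$. A pair of much larger value can therefore be detected among them, unless they make it redundant. We limit this redundancy by drawing them from a long window of the stream.

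Let $2\le t\le k$, $1\le r\le k$, $p\ge2$ and $n\ge CB^8$. Cut the stream into $r$ windows of length $\nu=\lceil n/r\rceil$, padding with dummy elements that have no available pairs. Put
$$D=t^2\lceil\log_2B\rceil,\qquad T=\lceil\nu/(tD)\rceil,\qquad\lambda=5+\log_2\log_2t.$$
The assumption on $n$ ensures $\nu\ge4BD$ and $T\ge10t^2K$.

Given the current state, let $\Lambda=tW/(r\lambda)$. Define $z_\ell=2^\ell$ for integers $\ell\le1$, and $z_\ell=z_{\ell-1}^2$ for $\ell\ge2$. An available pair $j$ has *class* $\ell$ if $z_{\ell-1}<t^2\theta(j)/\Lambda\le z_\ell$. The *capacity* of class $\ell$ is $\Lambda_\ell=\min\{1,z_\ell\}\Lambda$.

> **Algorithm 2.** Window$(t,r)$.
> 1. Run the first pass with $h=t^3$.
> 2. For each window, draw $T$ independent *batches*. Each is a uniformly random sequence of $D$ distinct positions in the window.
> 3. In each later pass and each window, store up to $\lceil T/(p-1)\rceil$ unprocessed batches. Process each in one *round* (Steps 4–6), then discard it.
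> 4. Give each element of the batch an independent random ordering of the types. For $u\in[k]$, *row* $u$ pairs every element with its $u$th type.
> 5. In each row and class, pack the available pairs into *buckets* in batch order. Start a new bucket whenever the next pair would take a nonempty bucket's total threshold above $\Lambda_\ell$.
> 6. Run Test on the buckets in turn. End the round at the first acceptance.
> 7. After all rounds, return $\mathbf s$ from Lemma 2.

> **Algorithm 3.** Test$(J)$. Let $\sigma^2=\sum_{j\in J}\theta(j)^2$ and set a counter to 1. Repeat while the counter is positive:
> 1. With probability $1/t^2$, *scan*: evaluate all pairs of $J$, offer the element of a heavy pair if there is one, and stop.
> 2. Otherwise draw independent uniform subsets $X,X'\subseteq J$ and subtract 1 from the counter. If $|f(\mathbf a\cup X)-f(\mathbf a\cup X')|\ge2\sigma$, add 3 to it.

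For every $\ell$ we have $\min\{1,z_\ell\}z_\ell\le4z_{\ell-1}^2$ and $\min\{1,z_\ell\}\le2z_{\ell-1}$. A bucket exceeds its capacity only if it is a single pair. It follows that every bucket satisfies
$$|J|\le2t^2,\qquad\sigma\le2t\,\theta(j)\quad\text{for all }j\in J.\tag{7}$$

**Lemma 3.** *Apart from its offer, Test$(J)$ makes at most $8+4t^2\Pr[\text{acceptance}]$ queries in expectation. If some $j\in J$ has $f(j\mid\mathbf a\cup(J\setminus\{j\}))\ge8t\theta(j)$, it scans with probability at least $1/3$.*

**Proof.** The expected number of iterations is $t^2\Pr[\text{scan}]$. By (7), the expected number of queries is at most four times this. If $J$ has a heavy pair, every scan causes an acceptance, and the first claim follows.

If $J$ has no heavy pair, changing the membership of $j$ in $X$ changes $f(\mathbf a\cup X)$ by at most $\theta(j)$. The Efron–Stein inequality bounds its variance by $\sigma^2/4$. By Chebyshev's inequality, the condition in Step 2 holds with probability at most $1/8$. The counter thus explores a branching process with mean offspring at most $3/8$, and the expected number of iterations is below 2.

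For the second claim, (7) shows that the membership of $j$ in $X$ always changes the value by at least $4\sigma$. So the condition in Step 2 holds with probability at least $1/2$. Since $\frac12+\frac12(\frac23)^3\le\frac23$, the branching process survives with probability at least $1/3$. In that case a scan occurs almost surely. □

Fix an optimal $\mathbf o$, and let $\mathbf o_\beta$ be its part in window $\beta$. Call a round *dense* if, at its start, at least $\nu/(4D)$ elements of its window have a heavy pair.

**Lemma 4.** *Given the state at its start, a non-dense round in window $\beta$ has expected gain at least*
$$\frac D{6\nu}\Big(f(\mathbf o_\beta^-\mid\mathbf a)-\frac{2tW}r-8t\,\theta(\mathbf o_\beta)\Big).$$

**Proof.** The batch is independent of the state. Call an element of the window *special* if it has a heavy pair or is used by $\mathbf o$. There are at most $\nu/(2D)$ special elements. For $j=(e,i)\in\mathbf o_\beta^-$ and $s\in[D]$, let $E_{j,s}$ be the event that entry $s$ of the batch is $e$ and no other entry is special. These events are disjoint, and each has probability at least $1/(2\nu)$.

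Condition on $E_{j,s}$ and consider the row containing $j$. The distribution of its other entries does not depend on $j$. For each class $\ell$, take the longest run of class-$\ell$ pairs just before position $s$ with total threshold at most $\Lambda_\ell$, ignoring other classes. Do the same just after $s$. Let $R_s$ be the union of these runs over all classes.

The distribution of $R_s$ does not depend on $j$, and $R_s$ contains all other pairs of the bucket of $j$. Classes with $z_{\ell-1}\ge t^2$ contribute nothing, since their pairs exceed the capacity. Fewer than $3+\log_2\log_2t$ other classes have $\ell\ge1$, and the capacities with $\ell\le0$ sum to $2\Lambda$. As $R_s$ has no heavy pair,
$$f(R_s\mid\mathbf a)\le\theta(R_s)\le2\lambda\Lambda=2tW/r.$$
Since $R_s$ uses no element of $\mathbf o$, every realization of it satisfies
$$\sum_{j\in\mathbf o_\beta^-}f(j\mid\mathbf a\cup R_s)\ge f(\mathbf o_\beta^-\mid\mathbf a\cup R_s)\ge f(\mathbf o_\beta^-\mid\mathbf a)-2tW/r.\tag{8}$$

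On $E_{j,s}$, only $e$ can be accepted. If $f(j\mid\mathbf a\cup R_s)\ge8t\theta(j)$, then $j$ is heavy, and by Lemma 3 its element is offered with probability at least $1/3$. The gain is then at least $f(j\mid\mathbf a)\ge f(j\mid\mathbf a\cup R_s)$. Gains are never negative, so the expected gain given $E_{j,s}$ is at least
$$\tfrac13\,\mathbb E\big[f(j\mid\mathbf a\cup R_s)-8t\theta(j)\big].$$
Weight these bounds by $1/(2\nu)$, sum over $j$ and $s$, and apply (8). □

**Theorem 5.** *Let $2\le t\le k$, $1\le r\le k$, $p\ge2$ and $n\ge CB^8$. Window has ratio $1/(220t)$, stores $O(n/(prt)+B^3)$ elements and makes $O(nk/t^3+\lambda nr/t^2)$ queries.*

**Proof.** The memory is at most $t^3+K+D\lceil T/(p-1)\rceil+1$.

By (6) and Lemma 2, the thresholds of available pairs lie between $W/B^{O(1)}$ and $W$. So $O(\log B)$ classes occur in a round. Two consecutive buckets of one row and class have total threshold above $\Lambda_\ell$. A pair of class $\ell$ has $\theta(j)/\Lambda_\ell\le1/t^2+\theta(j)/\Lambda$, and the available pairs of one element have total threshold at most $W$. The number of buckets in a round is therefore
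$$O(k\log B)+2D\big(k/t^2+W/\Lambda\big)=O\big(D(k/t^2+\lambda r/t)\big).$$
There are $rT=O(n/(tD))$ rounds. By Lemma 3, each bucket costs $O(1)$ expected queries, apart from a total of $(4t^2+k)K$ charged to acceptances. This total and the first pass are both $O(nk/t^3)$, which proves the query bound.

In a dense round, the batch contains a heavy pair with probability at least $1-e^{-1/4}>1/5$. An acceptance then occurs with probability at least $1/t^2$. Hence the expected number of dense rounds is at most $5t^2K\le T/2$.

The quantity $f(\mathbf o_\beta^-\mid\mathbf a)$ never increases and is at most $\mathsf{opt}$. By Lemma 2, its final values sum over $\beta$ to at least $\mathsf{opt}-3W$, where $W$ now denotes the final value. Sum Lemma 4 over the non-dense rounds, replacing every quantity by its final value:
$$\mathbb EW\ge\frac{DT}{6\nu}\Big(\frac{\mathsf{opt}}2-(3+10t)\,\mathbb EW\Big).$$
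Since $\nu/(DT)\le t$, we get $\mathbb EW\ge\mathsf{opt}/(6+32t)\ge\mathsf{opt}/(35t)$. Lemma 2 and (6) give the ratio. □

### 5.4. *The trade-off*

**Theorem 6.** *Let $n\ge CB^8$, $M\ge CB^3$, $p\ge2$ and $1/k\le\rho\le1/26$. Put*
$$F=\rho^3nk+\min\Big\{\rho^2nk,\ \frac{\rho^3n^2}{pM}\Big\}.$$
*For monotone kSMIK with total budget $B$, ratio $\rho$ with $p$ passes and memory $M$ requires $\Omega(F)$ queries, and $O(F\log\log(1/\rho))$ queries suffice. Moreover, $O(F)$ queries suffice if $pM\le\rho n/k$, or if $\min\{\rho,pM/n\}\ge(\log\log k)/k$. For deterministic algorithms the query complexity is $\Theta(\rho nk)$.*

**Proof.** Theorem 2 gives $\Omega(\rho^3nk)$. If $32pM>\rho n$, the second term of $F$ is at most $32\rho^2n\le32\rho^3nk$. Otherwise apply Theorem 1 with $r=\min\{k,\lfloor\rho n/(32pM)\rfloor\}$. This proves the bound $\Omega(F)$, in fact for all $1/k\le\rho\le1$.

Buffer with $t=\lfloor1/(26\rho)\rfloor$ and $\pi=1$ makes $O(\rho nk)$ queries, matching Theorem 3. With $\pi=1/t$ it makes $O(\rho^2nk)$ queries. This is $O(F)$ if $\rho>1/440$ or $pM=O(\rho n/k)$.

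In the remaining case, take $t=\lfloor1/(220\rho)\rfloor\ge2$ and $r=\lceil C'\rho n/(pM)\rceil\le k$, where the constant $C'$ is large enough for Window to fit in memory $M$. It makes
$$O\big(\rho^3nk+\lambda\rho^2n+\lambda\rho^3n^2/(pM)\big)$$
queries. Since $\rho\ge1/k$ and $r\le k$, this is $O(\lambda F)$. It is $O(\rho^3nk)$ when $\min\{\rho,pM/n\}\ge(\log\log k)/k$. □

The table in Section 1.1 follows, with $O(n)$ meaning any sufficiently large constant times $n$. Its ratios are attained by Buffer$(k,1)$, by Buffer$(t,1/t)$ with $t=\lceil k^{1/2}\rceil$, and by Window$(\lceil k^{1/3}\rceil,1)$. Theorem 3 and the bound $\Omega(F)$ show that they are optimal up to constants.

## 6. Conclusion

For monotone kSMIK on long streams, we have determined the trade-off between ratio, queries, passes and memory for $1/k\le\rho\le1/26$, up to a doubly logarithmic factor. To that accuracy, passes and memory matter only through their product.

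We do not know whether the doubly logarithmic factor is necessary, and we have not optimized the constants or the polynomials in $B$. The lower bounds also apply to one-pass algorithms and to the larger class of non-monotone objectives. Matching them in those settings remains open.

## References

Bar-Yossef, Z, TS Jayram, R Kumar and D Sivakumar (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4).

Bobkov, S and M Madiman (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 57(8).

Charikar, M, K Chen and M Farach-Colton (2002). Finding frequent items in data streams. In *Proc. ICALP*.

Chen, S (2026). A tight oracle threshold for k-submodular maximization. arXiv:2610.26677.

Ene, A and H Nguyen (2022). Streaming algorithm for monotone k-submodular maximization with cardinality constraints. In *Proc. ICML*.

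Feldman, M, A Karbasi and E Kazemi (2018). Do less, get more: Streaming submodular maximization with subsampling. In *Proc. NeurIPS*.

Feldman, M, A Norouzi-Fard, O Svensson and R Zenklusen (2020). The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *Proc. STOC*.

Iwata, S, S Tanigawa and Y Yoshida (2016). Improved approximation algorithms for k-submodular function maximization. In *Proc. SODA*.

Kuhnle, A (2021). Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *Proc. AISTATS*.

Li, W, M Feldman, E Kazemi and A Karbasi (2022). Submodular maximization in clean linear time. In *Proc. NeurIPS*.

Maurey, B (1991). Some deviation inequalities. *Geometric and Functional Analysis*, 1(2).

Ohsaka, N and Y Yoshida (2015). Monotone k-submodular function maximization with size constraints. In *Proc. NeurIPS*.

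Peng, B and A Rubinstein (2025). A near linear query lower bound for submodular maximization. In *Proc. ICML*.

Spaeh, F, A Ene and H Nguyen (2023). Online and streaming algorithms for constrained k-submodular maximization. arXiv:2305.16013.

Tran, TD, CV Pham and DTK Ha (2025). k-Submodular maximization under individual knapsack constraints: Applications and streaming algorithm. *Asia-Pacific Journal of Operational Research*, 2550035.

Ward, J and S Živný (2016). Maximizing k-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4).
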